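# Rank-one heavy tails in polynomial estimation of signal parameters with a sign-preserving fractional-power basis

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the centering moments of a polynomial estimator adds a rank-one term to its covariance, and only that term contains the noise variance explicitly. We determine what survives when the variance is infinite. The noise has mean zero and tail index $1<\alpha<2$. The estimator is left unchanged: it starts from least squares and inverts a matrix of divergent sample moments. Its $\alpha$-stable error is confined to one direction. If the smallest basis exponent $q$ is below one, all orthogonal contrasts converge faster than least squares. They are root-$n$ normal with the oracle variance when
$$\alpha>\max\{2q,\ 4/3,\ (4+4q)/(2+5q)\}.$$
For a harmonic signal in symmetric noise this condition is also necessary, apart from explicit degenerate cases. When none of the $S$ basis functions has finite variance, the estimated weights do at least as well in the limit as trimming the $S-1$ largest errors. The limit law of the orthogonal contrasts then has tail index exactly $S\alpha/q$, and hence finite variance. We also obtain the limit of the Wald statistic and a weight correction that removes the third threshold.

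## 1 Introduction

### 1.1 Problem

Polynomial estimation improves a least-squares fit by one step along a score built from powers of the residuals. Signed fractional powers are a standard tool for impulsive noise, yet the theory of the resulting estimator assumes a finite variance.

The closest preceding result is Theorem 1 of Zabolotnii (2026a). It gives the asymptotic covariance of the feasible estimator, whose moments are estimated from the same sample, as
$$\Sigma_{\rm fe}=Q^{-1}/\kappa+(c_2-1/\kappa)\,vv^\top,\qquad v=Q^{-1}\bar d. \tag{1}$$
Here $Q$ and $\bar d$ are the second-moment matrix and the mean of the signal gradient, $\kappa$ is the sensitivity of the optimal score, and $c_2$ is the noise variance. Setting $c_2=\infty$ in (1) suggests that one direction breaks down while all orthogonal contrasts keep the oracle variance. We ask whether this is true.

The finite-variance proof does not decide the question, because its main inputs fail. The first stage converges only at rate $n^{-\gamma}$, where $\gamma=1-1/\alpha<1/2$, and the estimated moment matrix diverges.

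Theorem 6 replaces (1) by the expansion
$$\hat\theta-\theta_0=v_n\bar\varepsilon+n^{-\min(1/2,\,1-q/\alpha)}U_{1n}+n^{-2\gamma}U_{2n}+n^{-\gamma-q(\gamma+1/4)}U_{3n}$$
and identifies the joint limit of its terms. The first is the mean error times the finite-design version of $v$. The others come from the score, from curvature, and from the floor that the estimator places under small residuals. Thus the suggestion is correct above an explicit threshold in $\alpha$, and there are three ways for it to fail below that threshold (Corollary 9).

Theorem 7 treats bases in which no function has finite variance. The weights then stay random in the limit, but each additional basis function raises the tail index of the limit law by $\alpha/q$. With signed integer powers, two functions already turn an infinite-variance limit into a finite-variance one on the whole hyperplane $v^\perp$.

**Remark 1 (Fixed basis).** The exponents and their number do not depend on $n$ or on the data. The estimator is not given $\alpha$ and is not told which moments exist.

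### 1.2 Related results

#### 1.2.1 Polynomial estimation and higher residual moments

The polynomial maximization method is due to Kunchenko (2002), and the basis used here to Zabolotnii (2026b). Zabolotnii (2026c) carries (1) over to a two-sided basis. That paper assumes finite variance and reports its infinite-variance simulations as a negative stress test. Zabolotnii (2026d) avoids moment conditions by replacing powers with the characteristic function. Newey (1988) and Im and Schmidt (2008) also improve least squares with higher residual moments, and their limit theory requires those moments to exist. We know of no earlier limit theory for this construction when the moments diverge.

#### 1.2.2 Regression without a variance

Signed fractional powers were developed for stable noise in signal processing (Shao and Nikias, 1993). Rank estimators are root-$n$ consistent in linear models under all stable laws (Hallin et al., 2013), so the attainability of this rate is known. Cavaliere and Georgiev (2013) improve the rate of least squares in autoregressions by removing residuals that exceed a chosen threshold. The trimming in Theorem 7 involves no threshold and is produced by the weight equations themselves.

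#### 1.2.3 Slow first stages and extremes

A Newton step roughly squares the error of its starting value (Robinson, 1988). The resulting $n^{1/4}$ requirement also appears in the mixed-rate theory of Antoine and Renault (2012), and it is the origin of our threshold $4/3$.

We use the Poisson representation of stable limits (LePage et al., 1981; Resnick, 1986), the independence of their Gaussian and stable parts (Resnick and Greenwood, 1979), and zero counting for sums of powers (Karlin and Studden, 1966). Limits of trimmed sums were studied by Arov and Bobrov (1960), and self-normalized stable limits by Logan et al. (1973). None of these tools is claimed as new.

## 2 Model, noise, basis and notation

The observations are $y_i=r_i(\theta_0)+\varepsilon_i$, $i=1,\dots,n$, with $\theta_0\in\mathbb R^p$ and a fixed design. The main example is
$$r_i(\theta)=A\,e(t_i)\cos(\Omega t_i+\Phi),\qquad\theta=(A,\Omega,\Phi)^\top, \tag{2}$$
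with a known envelope $e$. Let $d_i$ and $H_i$ be the gradient and Hessian of $r_i$ at $\theta_0$, and put
$$Q_n=\frac1n\sum_i d_id_i^\top,\qquad \bar d_n=\frac1n\sum_i d_i,\qquad v_n=Q_n^{-1}\bar d_n,\qquad\bar\varepsilon=\frac1n\sum_i\varepsilon_i .$$

The basis consists of the *columns* $\varphi_j(x)=\operatorname{sign}(x)|x|^{q_j}$, $j=1,\dots,S$, with $q_1=1$. The index $*$ marks the smallest exponent, $q=q_*\le1$. The family of Zabolotnii (2026b) has a shape parameter $\rho$, with $q_j=1/j$ at $\rho=0$ and $q_j=j$ at $\rho=1$.

### 2.1 Regularity conditions

**Assumption 1.**

1. Near $\theta_0$ the derivatives of $r_i$ of orders one to four are bounded uniformly in $i$ and $n$.
2. The empirical distribution of $(d_i,H_i)$ converges weakly to the law of a pair $(d,H)$, with expectation denoted by $\langle\cdot\rangle$. The matrix $Q=\langle dd^\top\rangle$ is positive definite.
3. The errors are independent and identically distributed with mean zero, and $x^\alpha P(\pm\varepsilon>x)\to c_\pm$ as $x\to\infty$. Here $1<\alpha<2$ and $c=c_++c_->0$.
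4. Near zero the errors have a Lipschitz density $f$.
5. $S\ge2$, and the exponents are positive, distinct and different from $\alpha/2$.
6. The least-squares estimate $\tilde\theta$ is consistent and solves its normal equations with probability tending to one.

Write $\bar d=\langle d\rangle$, $v=Q^{-1}\bar d$, $\pi=\bar d^\top v\in[0,1]$ and $Q_c=Q-\bar d\bar d^\top$.

Column $j$ is *light* if $q_j<\alpha/2$ and *heavy* otherwise. The light columns are those with finite variance, and column 1 is always heavy. With $\gamma=1-1/\alpha$, the relevant scales are
$$\lambda_n=n^{1/\alpha},\quad \eta_n=n^{-\gamma},\quad \ell_n=n^{-\gamma-1/4},\quad \sigma_j=\max\{1,\lambda_n^{q_j}/\sqrt n\},\quad \zeta_n=\sigma_*/\sqrt n. \tag{3}$$
Let $J$ be the set of columns with $\sigma_j=\sigma_*$. It consists of the light columns if there are any, and equals $\{*\}$ otherwise.

For $q_j\le1$ put $\mu_j(t)=E\varphi_j(\varepsilon+t)$. This function is twice continuously differentiable near zero (Appendix A.1), and $b_j=\mu_j'(0)=q_jE|\varepsilon|^{q_j-1}>0$.

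We repeatedly use the fact that a nontrivial combination of $m$ distinct real powers has at most $m-1$ positive zeros.

## 3 The oracle level and its Poisson counterpart

Let $X_1,X_2,\dots$ be the points of a Poisson process, ordered by decreasing modulus. Its mean measure $\nu$ gives mass $c_+x^{-\alpha}$ to $(x,\infty)$ and $c_-x^{-\alpha}$ to $(-\infty,-x)$. Attach to the points independent copies $d^{(k)}$ of $d$, and define
$$(\xi,\,Q\Xi)=\lim_{t\downarrow0}\Big[\sum_{|X_k|>t}(1,d^{(k)})X_k-(1,\bar d)\int_{|x|>t}x\,\nu(dx)\Big]. \tag{4}$$
This vector is $\alpha$-stable. Its characteristic function has modulus $\exp(-C\langle|t_0+t^\top d|^\alpha\rangle)$ with $C>0$. Hence $a^\top\Xi$ is nondegenerate for every $a\ne0$, and $(\xi,\Xi)$ has a density if $\pi<1$.

Define a matrix $M$ and random vectors $Z_j\in\mathbb R^p$ as follows.

- For light $j,l$, put $M_{jl}=\operatorname{Cov}(\varphi_j(\varepsilon),\varphi_l(\varepsilon))$. The corresponding $Z_j$ are jointly Gaussian, centered and independent of the marked process, with $\operatorname{Cov}(Z_j,Z_l)=M_{jl}Q_c$.
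- For heavy $j,l$, put $M_{jl}=\sum_k\varphi_j(X_k)\varphi_l(X_k)$ and $Z_j=\sum_k(d^{(k)}-\bar d)\varphi_j(X_k)$. These series converge almost surely, because $\sum_k|X_k|^s<\infty$ for $s>\alpha$.
- Entries of $M$ that join a light and a heavy column are zero.

Zero counting shows that $M>0$ almost surely. Let $\beta_j=b_j$ for $j\in J$ and $\beta_j=0$ otherwise, and put
$$\kappa=\beta^\top M^{-1}\beta,\qquad w=M^{-1}\beta/\kappa,\qquad Y=\sum_jw_jZ_j. \tag{5}$$

If $q<\alpha/2$, then $\kappa$ is the sensitivity of the best score in the span of the light columns, and $Y\sim N(0,Q_c/\kappa)$. Any score involving a heavy column has infinite variance. The oracle covariance is therefore $Q^{-1}/\kappa$.

If $q>\alpha/2$, then $w_*=1/b_*$ and $\kappa$ is random. Since $w$ minimizes $u^\top Mu$ subject to $u^\top\beta=1$,
$$\frac{b_*^2}{\kappa}=\min_{(u_j)}\sum_k\Big(|X_k|^{q}-\sum_{j\ne *}u_j|X_k|^{q_j}\Big)^2. \tag{6}$$

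In both cases the $w_j$ with $j\in J$ are constants, and so is $\tau=\sum_{j\in J}w_j\mu_j''(0)$. For symmetric noise each $\mu_j$ is odd, so $\tau=0$.

## 4 The feasible scheme

We use the scheme of Zabolotnii (2026a, Section 4), with the step taken in full. Let $\hat\varepsilon_i=y_i-r_i(\tilde\theta)$, and let $\hat\varepsilon_i^c$ be these residuals minus their mean. Let $\hat m$ and $\hat F$ be the sample mean and covariance matrix of $\varphi(\hat\varepsilon_i^c)$, and put $\hat c_2=\hat F_{11}$.

Set $\hat b_j=q_jn^{-1}\sum_i|\hat\varepsilon_i^c|^{q_j-1}$. When $q_j<1$, the modulus is replaced by its maximum with the *floor* $\epsilon_n=\hat\sigma n^{-3/4}$, in which we take $\hat\sigma^2=\hat c_2$.

Let $\hat\kappa=\hat b^\top\hat F^{-1}\hat b$ and $\hat w=\hat F^{-1}\hat b/\hat\kappa$. With tildes denoting evaluation at $\tilde\theta$, the estimator is
$$\hat\theta=\tilde\theta+\tilde Q_n^{-1}\sum_j\hat w_jT_j,\qquad T_j=\frac1n\sum_i\tilde d_i\,[\varphi_j(\hat\varepsilon_i)-\hat m_j]. \tag{7}$$

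Below, $\delta=\tilde\theta-\theta_0$, $s_i=r_i(\tilde\theta)-r_i(\theta_0)$, $D=\operatorname{diag}(\sigma_j)$ and $G_j=n^{-1}\sum_i(d_i-\bar d_n)\varphi_j(\varepsilon_i)$. Assumption 1 is in force throughout.

## 5 Main result

### 5.1 Limits of the estimated moments and weights

**Lemma 2.** Jointly in distribution,
$$(\bar\varepsilon,\delta)/\eta_n\to(\xi,\Xi),\qquad \sqrt n\,G_j/\sigma_j\to Z_j,\qquad D^{-1}\hat FD^{-1}\to M.$$
In particular, $\hat c_2/(n\eta_n^2)\to M_{11}$ and $\epsilon_n/\ell_n\to M_{11}^{1/2}$.

**Lemma 3.** If $q_j>1$, then $\hat b_j=o_p(\lambda_n^{q_j-1})$. If $q_j\le1$, then
$$\hat b_j=b_j-\mu_j''(0)\bar\varepsilon-2(1-q_j)f(0)\epsilon_n^{q_j}+R_j,\qquad \eta_nR_j=o_p(n^{-1/2}+\eta_n^2). \tag{8}$$

Both proofs are in Appendix A. Together the two lemmas determine the weights.

**Lemma 4.** Jointly with Lemma 2, $\sigma_*^2\hat\kappa\to\kappa$ and $D\hat w/\sigma_*\to w$ in distribution. Hence $\hat w_j=O_p(\sigma_*/\sigma_j)$, and $\hat w_j\to w_j1\{j\in J\}$ in probability.

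*Proof.* Put $\beta_n=\sigma_*D^{-1}\hat b$. If $q_j\le1$, then $\hat b_j\to b_j$ by (8), while $\sigma_*/\sigma_j$ equals one on $J$ and tends to zero elsewhere. If $q_j>1$, then $\sigma_*/\sigma_j\le\sigma_1/\sigma_j=\lambda_n^{1-q_j}$, and that coordinate tends to zero by Lemma 3. Thus $\beta_n\to\beta$ in probability.

With $M_n=D^{-1}\hat FD^{-1}$ we have $\sigma_*^2\hat\kappa=\beta_n^\top M_n^{-1}\beta_n$ and $D\hat w/\sigma_*=M_n^{-1}\beta_n/(\sigma_*^2\hat\kappa)$. The continuous mapping theorem applies. ∎

### 5.2 Separating the sources of the error

Let $V=n^{-1}\sum_i\tilde d_i(\bar\varepsilon-s_i)$, so that $V=\bar d\bar\varepsilon-Q\delta+o_p(\eta_n)$. For $x\in\mathbb R^p$ and $z\in\mathbb R$ define the quadratic maps
$$W(x,z)=\tfrac12\big\langle d\,\{(d^\top x-z)^2-x^\top Q_cx\}\big\rangle,$$
$$B(x,z)=\big\langle\tfrac12d\,x^\top Hx+z(1-d^\top v)Hx-z\,d\,v^\top Hx\big\rangle.$$
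The first carries the curvature of the mean score, and the second that of the signal.

**Lemma 5.** If $q_j>1$, then $T_j=G_j+\hat b_jV+o_p(\sigma_j/\sqrt n)$. If $q_j\le1$, then
$$T_j=G_j+\hat b_jV+\mu_j''(0)W(\delta,\bar\varepsilon)+2(1-q_j)f(0)\epsilon_n^{q_j}V+o_p(\sigma_j/\sqrt n+\eta_n^2). \tag{9}$$

The proof is in Appendix A.4. The remainder may diverge for a heavy column, but by Lemma 4 the weight of that column is small enough to compensate.

### 5.3 The rank-one theorem

**Theorem 6.** Under Assumption 1,
$$\hat\theta-\theta_0=v_n\bar\varepsilon+\zeta_nU_{1n}+\eta_n^2U_{2n}+\eta_n\ell_n^{q}U_{3n}. \tag{10}$$
Jointly with Lemma 2, $(U_{1n},U_{2n},U_{3n})$ converges in distribution to
$$U_1=Q^{-1}Y,\qquad U_2=Q^{-1}(B+\tau W)(\Xi,\xi),\qquad U_3=2(1-q)f(0)\,w_*M_{11}^{q/2}(v\xi-\Xi).$$

*Proof.* Multiply the expansions of Lemma 5 by $\hat w_j$ and add them. The terms $\hat w_j\hat b_jV$ sum to $V$, because $\hat w^\top\hat b=1$. By Lemma 4 the remainders sum to $o_p(\zeta_n+\eta_n^2)$, and the coefficient of $W$ tends to $\tau$. Also $\epsilon_n^{q_j}=o_p(\ell_n^q)$ for $j\ne*$. Therefore
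$$\sum_j\hat w_jT_j=V+\sum_j\hat w_jG_j+\tau W(\delta,\bar\varepsilon)+2(1-q)f(0)w_*\epsilon_n^qV+o_p(\zeta_n+\eta_n^2+\eta_n\ell_n^q). \tag{11}$$

The term $V$ cancels the first stage through the identity
$$\delta+\tilde Q_n^{-1}V-v_n\bar\varepsilon=\tilde Q_n^{-1}\frac1n\sum_i\tilde d_i\big[\tilde d_i^\top\delta-s_i+\bar\varepsilon(1-\tilde d_i^\top v_n)\big].$$
Uniformly in $i$, we have $\tilde d_i=d_i+H_i\delta+O_p(\eta_n^2)$ and $\tilde d_i^\top\delta-s_i=\frac12\delta^\top H_i\delta+O_p(\eta_n^3)$. Moreover $\sum_id_i(1-d_i^\top v_n)=0$ by the definition of $v_n$. Hence
$$\delta+\tilde Q_n^{-1}V=v_n\bar\varepsilon+Q^{-1}B(\delta,\bar\varepsilon)+o_p(\eta_n^2). \tag{12}$$

Finally, Lemmas 2 and 4 give $\tilde Q_n^{-1}V/\eta_n\to v\xi-\Xi$ and
$$\zeta_n^{-1}\sum_j\hat w_jG_j=\sum_j\frac{\sigma_j\hat w_j}{\sigma_*}\cdot\frac{\sqrt n\,G_j}{\sigma_j}\to Y.$$
Substitute (11) and (12) into (7), and absorb each remainder into the term of the same order. ∎

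### 5.4 Divergent moments trim the extremes

**Theorem 7.** Let $q>\alpha/2$ and $\vartheta=2q/\alpha\in(1,2)$. Then
$$\frac1\kappa\le\frac1{b_*^2}\sum_{k\ge S}|X_k|^{2q},\qquad E\frac1\kappa\le\frac{c^\vartheta\,\Gamma(S-\vartheta)}{b_*^2(\vartheta-1)\Gamma(S-1)}. \tag{13}$$
The vector $Y$ has mean zero and finite covariance $E[1/\kappa]\,Q_c$. If $a^\top Q_ca>0$, there are constants $C_1,C_2>0$ such that, for all large $x$,
$$C_1x^{-S\alpha/q}\le P(|a^\top Y|>x)\le C_2x^{-S\alpha/q}.$$

*Proof.* **Trimming.** By zero counting, the $S-1$ coefficients of $g(x)=1-\sum_{j\ne*}u_jx^{q_j-q}$ can be chosen so that $g$ vanishes at $|X_1|,\dots,|X_{S-1}|$. The derivative $g'$ is a nontrivial combination of $S-1$ powers, so it has at most $S-2$ positive zeros. Rolle's theorem places that many between the interpolation points. Thus $g$ decreases from one to zero on $[0,|X_{S-1}|]$. Inserting these coefficients into (6) proves the first inequality.

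Write $|X_k|^{2q}=c^\vartheta N_k^{-\vartheta}$, where $N_k$ are the arrival times of a unit-rate Poisson process. Then
$$EN_k^{-\vartheta}=\frac{\Gamma(k-\vartheta)}{\Gamma(k)}=\frac1{\vartheta-1}\Big[\frac{\Gamma(k-\vartheta)}{\Gamma(k-1)}-\frac{\Gamma(k+1-\vartheta)}{\Gamma(k)}\Big].$$
Summing over $k\ge S$ proves the second inequality.

Given the points, $Y=\sum_k(d^{(k)}-\bar d)\,w^\top\varphi(X_k)$ is a weighted sum of independent, bounded, centered vectors. The squared weights sum to $w^\top Mw=1/\kappa$. This gives the mean and covariance.

**Upper bound.** We have $P(N_S<t)\le t^S/S!$. For $k>S$,
$$\|N_k^{-\vartheta}\|_{L^{S/\vartheta}}=[(k-1)\cdots(k-S)]^{-\vartheta/S}\le(k-S)^{-\vartheta}.$$
Since $S/\vartheta>1$ and $\vartheta>1$, Minkowski's inequality puts $\sum_{k>S}N_k^{-\vartheta}$ in $L^{S/\vartheta}$. With (13) and Markov's inequality, it follows that $P(\kappa<y)\le Cy^{S/\vartheta}$ for all $y>0$. Hoeffding's inequality, applied given the points, now yields
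$$P(|a^\top Y|>x)\le2Ee^{-C'x^2\kappa}\le C_2x^{-2S/\vartheta}=C_2x^{-S\alpha/q}.$$

**Lower bound.** For $t\ge1$, consider the event that each interval $[4^kt,\,2\cdot4^kt]$, $k=1,\dots,S$, contains the modulus $tx_k$ of some point. Its probability is at least a positive multiple of $t^{-S\alpha}$.

Keep only these $S$ points in (6). By homogeneity, the resulting minimum is $t^{2q}$ times a function of $(x_1,\dots,x_S)$. That function is positive and continuous, because the matrix $(x_k^{q_j})$ is nonsingular. The $x_k$ range over a compact box, so $\kappa^{-1/2}\ge C_3t^q$ on this event.

Given the points, $a^\top Y$ has variance $a^\top Q_ca/\kappa$ and fourth moment at most $C/\kappa^2$. By the Paley–Zygmund inequality, $|a^\top Y|>C_4\kappa^{-1/2}$ with conditional probability bounded away from zero. Take $t^q=x/(C_3C_4)$. ∎

The bound on $E[1/\kappa]$ is of order $S^{1-2q/\alpha}$. At fixed $q$, adding columns whose moments do not exist therefore drives the limiting variance to zero.

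### 5.5 Consequences

Call contrasts $a_n\to a\ne0$ *unaffected* if $a_n^\top v_n=0$. For these, $a^\top Q^{-1}Q_cQ^{-1}a=a^\top Q^{-1}a>0$. In a model with an additive intercept, $v_n$ is the unit vector of the intercept, so every other parameter is unaffected.

**Corollary 8 (Direction of the heavy tail).** In distribution,
$$n^\gamma(\hat\theta-\theta_0)\to v\xi+1\{q=1\}\,Q^{-1}Y.$$
A contrast of this limit has tail index $\alpha$ if $a^\top v\ne0$. A nonzero contrast with $a^\top v=0$ vanishes when $q<1$ and has tail index $S\alpha$ when $q=1$.

*Proof.* In (10), $\zeta_n=o(\eta_n)$ if $q<1$ and $\zeta_n=\eta_n$ if $q=1$. The last two terms are $o_p(\eta_n)$. Apply Theorem 7. ∎

By comparison, every nonzero contrast of the least-squares limit $\Xi$ has tail index $\alpha$.

To describe the finer scales, put
$$\omega=\min\Big\{\frac12,\ 1-\frac q\alpha,\ 2\gamma,\ \gamma+q\Big(\gamma+\frac14\Big)\Big\},\qquad \alpha_0(q)=\max\Big\{2q,\ \frac43,\ \frac{4+4q}{2+5q}\Big\}.$$

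**Corollary 9 (Rate and oracle threshold).** Unaffected contrasts satisfy $a_n^\top(\hat\theta-\theta_0)=O_p(n^{-\omega})$. If $\alpha>\alpha_0(q)$, then
$$\sqrt n\,a_n^\top(\hat\theta-\theta_0)\to N(0,\ a^\top Q^{-1}a/\kappa). \tag{14}$$
Suppose further that the signal is (2), that $\pi<1$, and that the noise is symmetric. If $q<1/2$, suppose also that $f(0)w_*\ne0$. Then, for every unaffected contrast, $n^\omega a_n^\top(\hat\theta-\theta_0)$ has a limit that is not almost surely zero, and (14) holds if and only if $\alpha>\alpha_0(q)$.

*Proof.* The rate follows from (10). The inequality $\alpha>\alpha_0(q)$ says exactly that the last three entries of $\omega$ exceed $1/2$. Only the Gaussian $U_1$ then remains, which proves (14).

For the converse, we first check each term separately.

- The variable $a^\top U_1$ has positive variance.
- Since $\tau=0$, the variable $a^\top U_2$ is the polynomial $a^\top Q^{-1}B$ evaluated at $(\Xi,\xi)$. At $z=0$ this polynomial is $\frac12x^\top Kx$, where $K=\langle(a^\top Q^{-1}d)H\rangle$. For (2),
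$$H_{A\Omega}=d_\Omega/A,\qquad H_{A\Phi}=d_\Phi/A,\qquad H_{\Phi\Phi}=-Ad_A,$$
and $A\ne0$ because $Q>0$. The corresponding entries of $K$ are $a_\Omega/A$, $a_\Phi/A$ and $-Aa_A$, so $K\ne0$. As $(\xi,\Xi)$ has a density, $a^\top U_2\ne0$ almost surely.
- If $q<1/2$, then $a^\top U_3$ is a nonzero multiple of $M_{11}^{q/2}a^\top\Xi$, which is almost surely nonzero.

If $q\ge1/2$, then $\gamma+q(\gamma+\frac14)\ge\frac34(2\gamma)+\frac14\cdot\frac12$. In that case $U_3$ is of leading order only at $q=1/2$, $\gamma=1/4$, where $U_2$ is of leading order too.

Next we exclude cancellation between terms of equal order. Reversing the signs of all points and Gaussian variables preserves their joint law, fixes $U_2$, and reverses $U_1$ and $U_3$. So a sum containing $a^\top U_2$ cannot vanish almost surely. Whenever $U_3$ is of leading order, $q<\alpha/2$, so $U_1$ is Gaussian and independent of $(U_2,U_3)$. It therefore cannot cancel $U_3$. The limit is thus nonzero in every case.

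Now let $\alpha\le\alpha_0(q)$. If $\omega<1/2$, the left side of (14) is not tight. If $\omega=1/2$, its limit is the oracle Gaussian plus an independent variable that is not almost surely zero. This limit has a different characteristic function. ∎

**Corollary 10 (Correcting the floor).** For $q_j<1$, replace $\hat b_j$ by
$$\hat b_j+\frac{2(1-q_j)\,\epsilon_n^{q_j-1}}{n}\sum_i\big(1-|\hat\varepsilon_i^c|/\epsilon_n\big)_+. \tag{15}$$
Then (10) holds without its last term, and (14) holds whenever $\alpha>\max\{2q,4/3\}$.

*Proof.* Appendix A.3 shows that (15) satisfies (8) without the term containing $f(0)$. That term is then absent from (9) and (11), together with the remainder $o_p(\eta_n\ell_n^q)$. ∎

Table 1 lists the thresholds for several bases. Without the correction, $\alpha_0(q)$ takes its minimum $4/3$ exactly for $1/2\le q\le2/3$.

**Table 1.** Unaffected contrasts have oracle accuracy above the listed tail index.

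| $\rho$ | $S$ | $q$ | Original scheme | With (15) |
|---|---|---|---|---|
| 0 | 2 | 1/2 | 4/3 | 4/3 |
| 0 | 3 | 1/3 | 16/11 | 4/3 |
| 0 | 4 | 1/4 | 20/13 | 4/3 |
| 0.3 | 2 | 0.74 | 1.48 | 1.48 |
| 0.3 | 3 | 43/75 | 4/3 | 4/3 |
| 1 | any | 1 | none below 2 | none below 2 |

## 6 Consequences for inference

Let $\hat Q$, $\hat d$, $\hat v$ and $\hat\pi$ be $Q_n$, $\bar d_n$, $v_n$ and $\bar d_n^\top v_n$ evaluated at $\hat\theta$. Zabolotnii (2026a) estimates (1) by
$$\hat\Sigma=\hat Q^{-1}/\hat\kappa+(\hat c_2-1/\hat\kappa)\,\hat v\hat v^\top.$$
This matrix now diverges, but it does so in the right direction and at the right rate.

**Corollary 11 (Wald statistics and the remaining direction).** Let $\alpha>\alpha_0(q)$ and $\bar d\ne0$.

1. Intervals based on $\hat\Sigma$ have nominal limiting coverage for unaffected contrasts.
2. In distribution, with independent summands on the right,
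$$n(\hat\theta-\theta_0)^\top\hat\Sigma^{-1}(\hat\theta-\theta_0)\to\chi^2_{p-1}+\xi^2\Big/\sum_kX_k^2.$$
3. Joint regions based on $\hat Q^{-1}/\hat\kappa$ have limiting coverage zero.
4. If $\pi<1$, let $\check\varepsilon$ be the mean residual at $\hat\theta$ and put $\hat\theta^\circ=\hat\theta-\hat v\check\varepsilon/(1-\hat\pi)$. Then
$$\sqrt n(\hat\theta^\circ-\theta_0)\to N\Big(0,\ \frac1\kappa\Big[Q^{-1}+\frac{vv^\top}{1-\pi}\Big]\Big).$$

*Proof.* Here $\hat\kappa\to\kappa$, $\hat v-v_n=O_p(\eta_n)$ and $\eta_n^2=o(n^{-1/2})$. Hence $\hat\theta-\theta_0=\hat v\bar\varepsilon+\Delta_n$ with $\sqrt n\Delta_n\to Q^{-1}Y$.

Item 1 follows from (14), since $\hat c_2(a_n^\top\hat v)^2=O_p(n\eta_n^4)=o_p(1)$.

For item 2, direct multiplication verifies
$$\hat\Sigma^{-1}=\hat\kappa\Big(\hat Q-\frac{\hat d\hat d^\top}{\hat\pi}\Big)+\frac{\hat d\hat d^\top}{\hat\pi^2\hat c_2+\hat\pi(1-\hat\pi)/\hat\kappa}.$$
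The first matrix annihilates $\hat v$, so its contribution tends to $\kappa Y^\top(Q^{-1}-vv^\top/\pi)Y$. Put $u=Q^{-1/2}\bar d/\sqrt\pi$, a unit vector. The limit is the squared norm of the projection of $\sqrt\kappa\,Q^{-1/2}Y\sim N(0,I-\pi uu^\top)$ onto $u^\perp$, and hence is $\chi^2_{p-1}$. The second matrix contributes $n\bar\varepsilon^2/\hat c_2+o_p(1)\to\xi^2/M_{11}$, which is independent of $Y$.

In item 3, the statistic divided by $n\eta_n^2\to\infty$ tends to $\kappa\pi\xi^2>0$.

For item 4, $\check\varepsilon=(1-\hat\pi)\bar\varepsilon-\hat d^\top\Delta_n+O_p(\eta_n^2)$. The mean error cancels in $\hat\theta^\circ$, leaving the limit $[I+v\bar d^\top/(1-\pi)]Q^{-1}Y=Q_c^{-1}Y$. Its covariance is $Q_c^{-1}/\kappa$, and $Q_c^{-1}=Q^{-1}+vv^\top/(1-\pi)$. ∎

Item 4 has the same first-order effect as the familiar device of fitting a free intercept. It replaces an infinite rank-one inflation by a finite one. For the harmonic design of Zabolotnii (2026a), $\pi=0.9786$, so the factor $1/(1-\pi)$ is about 47.

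## 7 Scope and limits

### 7.1 Ordinary powers

Theorems 6 and 7 and Corollary 8 also hold for scheme (7) with the classical basis $x,x^2,\dots,x^S$, where $q=1$ and $\hat b_j=jn^{-1}\sum_i(\hat\varepsilon_i^c)^{j-1}$. The bounds in (13) acquire a factor $4^{S-1}$.

Indeed, for $q_j>1$ the lemmas use only homogeneity, the increment bound (17), the bound on $|\hat b_j|$ and $M>0$. All of these remain true. In Theorem 7, use signed points in (6) and take $g(x)=\prod_{k<S}(1-x/X_k)$, which is bounded by $2^{S-1}$ for $|x|\le|X_{S-1}|$. For the lower bound, use points of one sign. The classical estimator of degree $S$ therefore also has limiting tail index $S\alpha$ on unaffected contrasts.

### 7.2 What is not covered

The values $\alpha=2q_j$ need logarithmic normalizations and are excluded. So is $\alpha\le1$, where least squares is generally inconsistent. The thresholds describe scheme (7) and are not lower bounds for other estimators.

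Theorem 7 concerns the limit law and does not assert a finite variance at finite $n$. No simulations are reported. Near a threshold the terms of (10) have almost the same order, so convergence can be slow.

## 8 Conclusions

The rank-one structure of the feasible polynomial estimator persists when the noise variance is infinite: the stable error is carried by the single vector $Q^{-1}\bar d$. Orthogonal contrasts retain oracle accuracy for $\alpha>\alpha_0(q)$, and the harmonic signal shows that this threshold is sharp. Correcting the floor lowers it to $\max\{2q,4/3\}$. When no basis function has finite variance, the estimated weights suppress $S-1$ extreme errors, and the limit law of these contrasts has tail index $S\alpha/q$.

## Appendix A. Proofs

### A.1 Auxiliary bounds

Integrating the tail in item 3 of Assumption 1 gives
$$E|\varepsilon|^s1\{|\varepsilon|\le x\}\le C_sx^{s-\alpha}\quad(s>\alpha),\qquad \max_i|\varepsilon_i|=O_p(\lambda_n). \tag{16}$$
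For $|t|\le1$,
$$|\varphi_j(x+t)-\varphi_j(x)|\le\begin{cases}2|t|^{q_j},&q_j\le1,\\ C|t|(1+|x|^{q_j}),&q_j>1.\end{cases} \tag{17}$$
If $q_j>1$, choose $1<s<\min(q_j,\alpha)$. Then
$$\frac1n\sum_i(1+|\varepsilon_i|^{q_j})\le1+\max_i|\varepsilon_i|^{q_j-s}\cdot\frac1n\sum_i|\varepsilon_i|^s=o_p(\lambda_n^{q_j-1}). \tag{18}$$
For uniformly bounded deterministic $u_i$ with $\sum_iu_i=0$,
$$\frac1n\sum_iu_i\varphi_j(\varepsilon_i)=O_p(\sigma_j/\sqrt n). \tag{19}$$
To see this, truncate the errors at $K\lambda_n$. This changes the sum with probability $O(K^{-\alpha})$. The truncated average has mean zero and, by (16), variance at most $C_K\sigma_j^2/n$.

**Smoothness of $\mu_j$.** Let $q_j\le1$. Take a smooth cutoff $\chi$, equal to one near zero and supported inside the interval where $f$ is Lipschitz. The function $(1-\chi)\varphi_j$ has bounded continuous first and second derivatives, so its mean may be differentiated twice. The mean of $(\chi\varphi_j)(\varepsilon+t)$ has first and second derivatives
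$$\int(\chi\varphi_j)'(x)f(x-t)\,dx,\qquad-\int(\chi\varphi_j)'(x)f'(x-t)\,dx.$$
The latter is continuous, being a convolution of an integrable function with a bounded one. Thus $\mu_j\in C^2$ near zero, and $\mu_j'(t)=E\varphi_j'(\varepsilon+t)$.

**Lemma 12.** Let $g_1,\dots,g_n$ be independent random functions on a subset of a fixed Euclidean ball. Suppose they are Hölder continuous with a fixed exponent and a constant at most $n^C$. Suppose also that $|g_i(z)|\le L_n$ and $Eg_i(z)^2\le CL_n$, where $1/n\le L_n\le n/\log n$. Then
$$\sup_z\Big|\frac1n\sum_i[g_i(z)-Eg_i(z)]\Big|=O_p\big(\sqrt{L_n\log n/n}\big).$$

*Proof.* A net of size polynomial in $n$ approximates every $g_i$ to within $1/n$. At each net point, Bernstein's inequality bounds the probability of a deviation exceeding $K\sqrt{L_n\log n/n}$ by $2n^{-K^2/(2C+4K/3)}$. Take $K$ large and apply a union bound. ∎

### A.2 Proof of Lemma 2

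The marked points $(\varepsilon_i/\lambda_n,d_i)$ form an independent null array. Away from a zero first coordinate, their mean measure converges to the product of $\nu$ and the law of $d$. The Poisson limit theorem for null arrays (Kallenberg, 2002, Chapter 16) gives convergence to the process $(X_k,d^{(k)})$.

For heavy $j,l$, consider the sums
$$\sum_i(1,d_i)\frac{\varepsilon_i}{\lambda_n},\qquad\sum_i(d_i-\bar d_n)\varphi_j\Big(\frac{\varepsilon_i}{\lambda_n}\Big),\qquad\sum_i(\varphi_j\varphi_l)\Big(\frac{\varepsilon_i}{\lambda_n}\Big).$$
Their parts with $|\varepsilon_i|>t\lambda_n$ converge jointly, by continuous mapping and the bound on the maximum in (16). The remaining parts are controlled by (16) as follows.

- In the first sum the variance is $O(t^{2-\alpha})$. The mean converges to the compensating term in (4), because $E\varepsilon=0$.
- In the second the variance is $O(t^{2q_j-\alpha})$. The mean is zero, because $\sum_i(d_i-\bar d_n)=0$.
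- In the third the absolute mean is $O(t^{q_j+q_l-\alpha})$.

Letting $t\downarrow0$ gives the joint limits $(\xi,Q\Xi)$, $Z_j$ and $M_{jl}$. The second sum equals $\sqrt nG_j/\sigma_j$.

For light columns, the Lindeberg theorem gives $\sqrt nG_j\to Z_j$ jointly. Any subsequential joint limit of the light and heavy sums is infinitely divisible, as a limit of row sums of a null array. Its light marginal has no Lévy measure, and its heavy marginal has no Gaussian part. The Lévy–Khintchine exponent therefore splits, and the two marginals are independent.

The least-squares equation is $n^{-1}\sum_i\nabla r_i(\theta)[y_i-r_i(\theta)]=0$. Near $\theta_0$ its Jacobian is
$$-Q_n+\frac1n\sum_iH_i\varepsilon_i+O_p(1)\|\theta-\theta_0\|,$$
because $n^{-1}\sum_i|\varepsilon_i|=O_p(1)$. The middle term is $o_p(1)$ by the weak law with bounded weights. Consistency gives $\delta=[Q+o_p(1)]^{-1}n^{-1}\sum_id_i\varepsilon_i$, so $\delta/\eta_n\to\Xi$.

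It remains to treat $\hat F$. Let $l$ be heavy and $0\le s<\alpha/2$. Splitting at $|\varepsilon_i|=K$ and applying the Cauchy–Schwarz inequality gives
$$\frac1{n\sigma_l}\sum_i|\varepsilon_i|^{s+q_l}\le\frac{K^{s+q_l}}{\sigma_l}+\Big(\frac1n\sum_i|\varepsilon_i|^{2s}1\{|\varepsilon_i|>K\}\Big)^{1/2}O_p(1).$$
Letting $n\to\infty$ and then $K\to\infty$ shows that the left side is $o_p(1)$. With $s=q_j$ this removes the mixed entries, and with $s=0$ it removes the sample means of heavy columns. The light block converges by the law of large numbers.

This proves the claim for the covariance matrix of the $\varphi(\varepsilon_i)$. Finally,
$$\hat\varepsilon_i^c=\varepsilon_i-s_i^c,\qquad s_i^c=s_i-\bar s+\bar\varepsilon,\qquad\max_i(|s_i|+|s_i^c|)=O_p(\eta_n), \tag{20}$$
where $\bar s$ is the mean of the $s_i$. By (17), passing to residuals changes column $j$ by $o_p(\sigma_j)$ in the empirical $L^2$ norm. ∎

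### A.3 Proof of Lemma 3

For $q_j>1$, use $|\hat\varepsilon_i^c|^{q_j-1}\le C(1+|\varepsilon_i|^{q_j})$, valid when $|s_i^c|\le1$, together with (18). For $q_j=1$ we have $\hat b_j=b_j=1$. So let $q_j<1$.

Consider deterministic triples $(\theta,t,\epsilon)$ with
$$\|\theta-\theta_0\|\le K\eta_n,\qquad|t|\le K\eta_n,\qquad\ell_n/K\le\epsilon\le K\ell_n. \tag{21}$$
By Lemma 2, this set contains $(\tilde\theta,\bar\varepsilon-\bar s,\epsilon_n)$ with probability arbitrarily close to one for large $K$ and $n$.

Put $s=r_i(\theta)-r_i(\theta_0)+t$ and $g_i=q_j\max(|\varepsilon_i-s|,\epsilon)^{q_j-1}$. Then
$$Eg_i=\mu_j'(-s)-q_j\int_{-\epsilon}^\epsilon(|x|^{q_j-1}-\epsilon^{q_j-1})f(x+s)\,dx=\mu_j'(-s)-2(1-q_j)f(s)\epsilon^{q_j}+O(\epsilon^{1+q_j}).$$
Substitute the random triple and average over $i$. The $s_i^c$ have mean $\bar\varepsilon$, while $f(s_i^c)=f(0)+O_p(\eta_n)$ and $\ell_n\le\eta_n$. This yields the three explicit terms of (8), with error $o_p(\eta_n)$.

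The functions $g_i$ are nonnegative, have bounded means, and are at most $L_n=C\ell_n^{q_j-1}$. They are Lipschitz on (21) with a constant polynomial in $n$. Lemma 12 therefore applies. Multiplied by $\eta_n$, its bound is of order
$$\eta_n\sqrt{\ell_n^{q_j-1}\log n/n}=(\ell_n^{q_j}\log n)^{1/2}\,(n^{-1/2})^{3/4}(\eta_n^2)^{1/4}=o(n^{-1/2}+\eta_n^2).$$
This proves (8).

The additional summand in (15) obeys the same bounds, and its mean is $2(1-q_j)f(s)\epsilon^{q_j}+O(\epsilon^{1+q_j})$. It cancels the floor term, as Corollary 10 requires. ∎

### A.4 Proof of Lemma 5

Let $q_j>1$. By (17), (18), (20) and $\max_i\|\tilde d_i-d_i\|=O_p(\eta_n)$,
$$T_j-G_j=o_p(\eta_n\lambda_n^{q_j-1})=o_p(\sigma_j/\sqrt n).$$
Lemma 3 gives the same bound for $\hat b_jV$.

Now let $q_j\le1$, and write $\tilde d$ for the mean of the $\tilde d_i$. Then
$$T_j=\frac1n\sum_i(\tilde d_i-\tilde d)\varphi_j(\varepsilon_i)+\frac1n\sum_i\tilde d_i[\varphi_j(\varepsilon_i-s_i)-\varphi_j(\varepsilon_i)]-\frac{\tilde d}n\sum_i[\varphi_j(\varepsilon_i-s_i^c)-\varphi_j(\varepsilon_i)].$$

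In the first average, expand $\tilde d_i-\tilde d$ to second order in $\delta$. Each array of Taylor coefficients is deterministic, bounded and sums to zero. By (19) and $E|\varphi_j(\varepsilon)|<\infty$, this average is $G_j+O_p(\eta_n\sigma_j/\sqrt n+\eta_n^3)$.

To the other two averages apply Lemma 12 over the pairs $(\theta,t)$ in (21). By (17) we may take $L_n=C\eta_n^{q_j}$. Up to $o_p(n^{-1/2})$, they then contribute
$$\frac1n\sum_i\tilde d_i\Big[\mu_j(-s_i)-\frac1n\sum_k\mu_j(-s_k^c)\Big].$$
The $s_k^c$ have mean $\bar\varepsilon$ and mean square $\bar\varepsilon^2+\delta^\top Q_c\delta+o_p(\eta_n^2)$. Expanding $\mu_j$ to second order turns the last display into
$$b_jV+\tfrac12\mu_j''(0)\big\langle d\,\{(d^\top\delta)^2-\bar\varepsilon^2-\delta^\top Q_c\delta\}\big\rangle+o_p(\eta_n^2).$$

By (8),
$$b_jV=\hat b_jV+\mu_j''(0)\,\bar\varepsilon(\bar d\bar\varepsilon-Q\delta)+2(1-q_j)f(0)\epsilon_n^{q_j}V+o_p(n^{-1/2}+\eta_n^2).$$
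The two terms containing $\mu_j''(0)$ add up to $\mu_j''(0)W(\delta,\bar\varepsilon)$, which proves (9). ∎
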